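# When a Like Is Bad News for Everyone

Claude

*Autonomous unpublished manuscript*

**Abstract.** I extend the rating model of Benkert and Schmutzler from two to $d$ binary, possibly correlated, quality attributes and ask whether an honest like can be bad news for every consumer. Such a reversal occurs for some distribution of products and tastes if and only if $d\ge5$. From five attributes on, there are environments in which every welfare-maximizing rating standard is reversed. From eleven on, avoiding reversal can cost almost the entire value of the rating system. The shortest list of standards that contains a non-reversed one in every environment has length $d^{(1/2+o(1))d}$.

## 1 Introduction

A like is supposed to be good news, at least for people who share the rater's tastes. Consider, however, a market for hotels in which business travelers care about one group of amenities and families about another. Some hotels serve one clientele perfectly and ignore the other. The rest are decent for both and perfect for neither. If guests reserve likes for excellent stays, a like reveals that the hotel is a specialist, but not whom it serves. If a specialist of unknown kind is less likely to offer each amenity than a generalist, everyone should avoid liked hotels.

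In this paper, I ask when this can happen and whether good design prevents it. I use the model of Benkert and Schmutzler (2024), in which a sender gives a like whenever her payoff reaches a standard $R$. A Bayesian receiver from the same population then either obeys the rating or does the opposite. Their products have two quality attributes, and some receivers always obey. I allow any number $d$ of attributes and call a standard *reversed* if every receiver disobeys. This means that a like lowers the expected quality of every attribute.

The first contribution is to determine the scope of reversal when the distributions of products and tastes are unrestricted. With at most four attributes, no standard can be reversed. With five, every standard except $R=1/2$ can be, and with six or more there is no exception. Some standards escape reversal in each environment, but in the worst case they make up only a fraction $d^{-(1/2+o(1))d}$ of all standards.

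The second contribution concerns design. Benkert and Schmutzler observe that optimal standards in their setting often induce everyone to obey. With five attributes, optimal standards can induce everyone to disobey. With eleven, a reversed standard can be worth arbitrarily many times as much as any non-reversed one, and a sales-maximizing platform never selects it. I also bound the value of reversed standards in terms of the value of the others. The bound is sharp as $d$ grows.

Finally, I consider remedies. Independent attributes rule out reversal, as do exchangeable or Dirichlet tastes. Drawing each sender's standard at random, independently of her taste and of the product, rules it out for all $d$ and all environments exactly when the draw is uniform.

### 1.1 Related Literature

Without the monotone likelihood ratio property (Milgrom, 1981), higher signals need not be better news. Chambers and Healy (2011) and Lagziel and Lehrer (2019) obtain reversals between two signal values or two cutoffs under additive noise. That a high cutoff may select dispersion rather than quality is familiar from Denrell and Liu (2012) and Bond and Lang (2019). Here, dispersion must come from consumers weighting the same attributes differently, and the news must be bad on all attributes at once. These constraints make the number of attributes decisive. Nguyen (2026) derives inverted ratings from seller manipulation, which is absent here. Garg and Johari (2019) and Shan, Sun and Wang (2026) design binary ratings for one-dimensional quality.

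The analysis draws on the theory of simple games. A reversal certifies that the product variants with above-average like rates form a game that is not *roughly weighted*. Gvozdeva and Slinko (2011) show that all games with at most four players, and all proper or strong games with five, are roughly weighted. Given this connection, the impossibility half of Proposition 1 can be deduced from their results, although I prove it directly. The variants in Example 1 form a certificate of the kind they study. Einy and Haimanko (2026) measure the distance from rough weightedness by the additive gap that appears in my proof of Proposition 2(i). The determinant estimate in that proof is standard (see also Kawana and Matsui, 2021).

This literature treats one game at a time. Rating design involves a continuum of standards, all facing the same prior and population, and the main work below is to control them simultaneously. For Proposition 2(ii), I use the ill-conditioned matrices of Alon and Vu (1997), who build on Håstad (1994).

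Section 2 sets up the model, and Section 3 determines when standards are reversed. Sections 4 and 5 treat value and sales. Section 6 discusses remedies, and Section 7 concludes. The proofs are in the appendix.

## 2 Model

**Products and Payoffs.** A consumer chooses between two products whose variants are drawn independently from a full-support prior $q$ on $\{0,1\}^d$, where $d\ge2$. I identify a variant $\omega$ with the set of attributes it has. A consumer's type is a weight vector $w$ in the simplex $W=\{w\ge0:\sum_kw_k=1\}$, and the payoff from $\omega$ is $w\cdot\omega$. The type distribution $F$ is absolutely continuous with full support on $W$. The pair $(q,F)$ is a *decision environment*.

Write $\mu=E[\omega]$ for the mean variant, $\bar w$ for the mean type, and $m(\omega)=\bar w\cdot\omega$ for the average payoff from $\omega$. Type $e_k$ cares only about attribute $k$. The notation $x\ll y$ means that $x_k<y_k$ for all $k$.

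**Ratings and Updating.** One product is rated by a sender, who gives a like if her payoff is at least $R\in(0,1)$ and a dislike otherwise. Sender and receiver are drawn independently from $F$. The receiver knows $(q,F,R)$ and sees only the rating. The like rate of variant $\omega$ and the overall probability of a like are
$$\phi_R(\omega)=F\{w:w\cdot\omega\ge R\},\qquad \pi(R)=E[\phi_R(\omega)].$$
For $d=2$ and $w=(1/2+i,\,1/2-i)$, this is the model of Benkert and Schmutzler.

## 3 Receiver Behavior

An *obedient* receiver buys the rated product exactly when it is liked, and a *disobedient* receiver exactly when it is disliked. Indifferent receivers obey.

**Definition 1.** A standard is **reversed** if every type is disobedient.

Behavior depends only on the vector of covariances
$$c(R)=\operatorname{Cov}(\omega,\phi_R(\omega))\in\mathbb R^d.$$

**Lemma 1.** *Type $w$ is obedient if $w\cdot c(R)\ge0$ and disobedient otherwise. His expected gain from the rating is $|w\cdot c(R)|$. A standard is reversed if and only if $c(R)\ll0$.*

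The following example formalizes the hotel market. It violates the support and continuity assumptions, but the reversal survives a small perturbation that restores them (Lemma A.1).

**Example 1.** Let $d=5$. The types $w^1=(\frac12,\frac12,0,0,0)$ and $w^2=(0,0,\frac13,\frac13,\frac13)$ are equally common. The *specialists* $S_1=\{1,2\}$ and $S_2=\{3,4,5\}$ have probabilities $1/5$ and $3/10$. Each of the six *generalists*, which lack exactly one attribute of $S_1$ and one of $S_2$, has probability $1/12$. The mean specialist and the mean generalist are
$$a=(\tfrac25,\tfrac25,\tfrac35,\tfrac35,\tfrac35)\ \ll\ b=(\tfrac12,\tfrac12,\tfrac23,\tfrac23,\tfrac23).$$

For $R>2/3$, half of the population likes each specialist and nobody likes a generalist. A like therefore lowers the expected payoff of type $w^1$ from $9/20$ to $2/5$, and that of type $w^2$ from $19/30$ to $3/5$. No smaller example exists:

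**Proposition 1.** *A given standard $R\in(0,1)$ is reversed in some decision environment with $d$ attributes if and only if either $d\ge6$, or $d=5$ and $R\neq1/2$.*

Intuitively, a frequently liked variant must have some attribute that a rarely liked variant lacks. Reversal requires that these advantages be spread so thinly that no attribute is favored on average. This takes at least five attributes.

No environment reverses all standards. Since $\int_0^1\phi_R\,dR=m$,
$$\int_0^1\bar w\cdot c(R)\,dR=\operatorname{Var}(m)\ge0.\tag{1}$$
How hard is it to find a standard that someone obeys? Let $\lambda(d)$ be the infimum, over environments with $d$ attributes, of the Lebesgue measure of the non-reversed standards. Let $K(d)$ be the smallest size of a set of standards that contains a non-reversed standard in every such environment. By Proposition 1, $K(d)=1$ if and only if $d\le5$.

**Proposition 2.**

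*(i) For every $d$, both $1/\lambda(d)$ and $K(d)$ are at most $d^{\,d/2+1}$.*

*(ii) As $d\to\infty$, both $1/\lambda(d)$ and $K(d)$ equal $d^{(1/2+o(1))d}$.*

The number of standards needed thus eventually far exceeds the number $2^d$ of product variants. In the construction for (ii), one class of products is better than another on every attribute, but by a minute margin. A minority of senders concentrates its support for the better class in a narrow window of standards and slightly favors the worse class everywhere else.

## 4 Value of Rating Systems

### 4.1 The Value of Reversed Standards

A reversed rating is still useful, because receivers know to read it backwards. By Lemma 1, the value of the rating system is
$$V(R)=\int|w\cdot c(R)|\,dF(w).$$
Let $V^-$ be the supremum of $V$ over reversed standards, or zero if there are none. Let $V^+$ be the supremum over all other standards.

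**Proposition 3.** *In every decision environment,*
$$V^-\le\begin{cases}\frac12\sqrt{V^+}-V^+&\text{if }V^+\le1/16,\\[2pt] 1/16&\text{otherwise.}\end{cases}$$
*For each $x\in(0,1/16]$, there is a sequence of environments, with $d\to\infty$, along which $V^+\to x$ and $V^-\to\frac12\sqrt x-x$.*

A reversed standard requires variation in the average payoff $m$. By (1), that variation also gives value to some non-reversed standard. However, the value so guaranteed is quadratic in the standard deviation of $m$, whereas the value of a reversed standard can be linear in it.

### 4.2 Design

Proposition 3 shows that reversal can be optimal when there are many attributes. In fact, it can be optimal as soon as it is possible.

**Proposition 4.**

*(i) For every $d\ge5$, there is a decision environment in which a value-maximizing standard exists and every such standard is reversed.*

*(ii) For every fixed $d\ge11$, the ratio $V^-/V^+$ is unbounded across decision environments.*

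To understand (i), return to Example 1. Under a low standard, a dislike identifies a specialist. Under a high standard, a like does. The two systems are equally valuable, and a small change in the population shares breaks the tie in favor of the reversed one. For (ii), I construct a market in which ratings are almost worthless except within a narrow window of reversed standards.

## 5 Sales Maximization

Let $D(R)$ be the probability that the receiver buys the rated product. Under a reversed standard, all sales follow dislikes, so that $D(R)=1-\pi(R)$.

**Proposition 5.** *In every decision environment:*

*(i) No reversed standard maximizes sales. Along any sequence of standards approaching the supremum of sales, $\limsup V\le V^+$.*

*(ii) If a reversed standard sells at least as much as the lenient limit $R\to0$, every type strictly prefers that limit.*

A platform facing universal disobedience can always sell more by making dislikes slightly more frequent. Together with Proposition 4(ii), this implies that sales maximization can forfeit an arbitrarily large share of the attainable value. By part (ii), whenever the value-maximizing standard is reversed, the platform strictly prefers leniency to it.

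## 6 Further Results

### 6.1 Star Scales and Random Standards

A scale with $k$ stars consists of $k-1$ standards. Call it reversed if, for each $j=2,\dots,k$, the event "at least $j$ stars" lowers every type's expected payoff. The smallest scale that is never reversed has $K(d)+1$ stars. By Proposition 2, no fixed scale works for all $d$.

Randomization is more effective. Suppose the sender draws her standard from a distribution $G$ on $(0,1)$, independently of her type and of the product. The receiver knows $G$ but does not see the draw. Call $G$ reversed if every type disobeys.

**Proposition 6.** *The uniform distribution is never reversed. Every other $G$ is reversed in some decision environment for every sufficiently large $d$.*

The first statement is the familiar principle behind dithering: a uniform threshold makes the like rate equal to the average payoff. The second says that no other distribution of standards offers the same protection.

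### 6.2 Environments without Reversal

**Proposition 7.**

*(i) If attributes are independent under $q$, every type is obedient at every standard.*

*(ii) If $F$ is exchangeable or a Dirichlet distribution, type $\bar w$ is obedient at every standard, whatever the prior.*

Part (ii) covers natural extensions of the symmetric and power-distributed populations of Benkert and Schmutzler. Equal average weights are not enough, since the populations in the sharpness proof of Proposition 3 have $\bar w=(1/d,\dots,1/d)$.

## 7 Conclusion

Consumers can agree that every attribute is desirable, rate honestly, and still produce a like that all of them take as a warning. Five attributes are necessary and sufficient for this to be possible, including at the welfare optimum.

These are statements about what can happen, and the constructions behind Propositions 2(ii), 4(ii) and 6 are finely tuned. How often reversal occurs in actual markets is an empirical question. I also leave open the smallest $d$ for which $V^-/V^+$ is unbounded, which lies between five and eleven.

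## Appendix A: Formal Details and Proofs

### A.1 Preliminaries

In a decision environment, $w\cdot\omega$ has no atoms unless $\omega\in\{\mathbf0,\mathbf1\}$. Hence $c$, $\pi$ and $V$ are continuous and extend continuously to $[0,1]$. By Lemma 1, the set of reversed standards is open.

**Proof of Lemma 1.** Bayes' rule gives
$$c(R)=\pi\,(E[\omega\mid\text{like}]-\mu)=(1-\pi)\,(\mu-E[\omega\mid\text{dislike}]).$$
Relative to the unrated product, buying after a like contributes $w\cdot c(R)$ to the expected payoff, and buying after a dislike contributes $-w\cdot c(R)$. This proves the first two claims. The third follows because $W$ is the convex hull of the $e_k$. ∎

Call a pair $(q,F)$ *degenerate* if it need not satisfy the support and continuity assumptions, and define $\phi_R$ for all real $R$. Call $R$ *regular* if $F\{w\cdot\omega=R\}=0$ for every $\omega$ in the support of $q$.

To *smooth* such a pair, let $q^\varepsilon$ mix $q$ with the uniform prior, with weight $\varepsilon$ on the latter. Draw $w\sim F$ and an independent uniform $\xi\in W$. Let $F^\varepsilon$ be the law of the type that equals $(1-\varepsilon)w+\varepsilon\xi$ with probability $1-\varepsilon$, and $\xi$ otherwise. Then $(q^\varepsilon,F^\varepsilon)$ is a decision environment, and it inherits any symmetry under permutations of attributes.

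**Lemma A.1.** *For all $R$ and $\omega$,*
$$\phi_{R+\varepsilon}(\omega)-\varepsilon\le\phi_R^\varepsilon(\omega)\le\phi_{R-\varepsilon}(\omega)+\varepsilon.\tag{A.1}$$
*At regular $R$, $c^\varepsilon(R)\to c(R)$ and $V^\varepsilon(R)\to V(R)$ as $\varepsilon\to0$. If every $R\in[0,1]$ is regular, convergence is uniform.*

*Proof.* With probability at least $1-\varepsilon$, smoothing changes the payoff by at most $\varepsilon$. This gives (A.1). For variants in the support of $q$, the like rate is continuous at each regular $R$, and uniformly continuous if all $R$ are regular. The claims follow because $q^\varepsilon\to q$ and the smoothed type converges to $w$ in mean. ∎

**Lemma A.2.** *Let $\psi$ be a real function of the variant. If $\operatorname{Cov}(\omega,\psi)\ll0$ and $\tau=E\psi$, there are distributions $\nu^+$ on $\{\psi>\tau\}$ and $\nu^-$ on $\{\psi<\tau\}$ with means $a\ll b$. Conversely, if such distributions exist for some $\tau$, then $\operatorname{Cov}(\omega,\psi)\ll0$ under some degenerate prior.*

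*Proof.* The positive and negative parts of $q(\omega)(\psi(\omega)-\tau)$ have the same mass $t>0$. Normalizing them gives $\nu^+$ and $\nu^-$, with $\operatorname{Cov}(\omega,\psi)=t(a-b)$. For the converse, take $q$ proportional to $(\nu^++\nu^-)/|\psi-\tau|$ on the union of the two supports. ∎

### A.2 Receiver Behavior

#### A.2.1 Proof of Proposition 1

**Step 1:** *Reversal requires $d\ge5$.*

Apply Lemma A.2 to $\phi_R$. Let $A$ have law $\nu^+$, and let $C$ be the complement of a variant with law $\nu^-$. The mean of $C$ is $\hat b=\mathbf1-b$, and $a_k+\hat b_k<1$ for all $k$. Thus
$$E|A|+E|C|<d.\tag{A.2}$$
Because $\phi_R$ is monotone under inclusion, each possible $A$ meets each possible $C$. Fixing one and averaging over the other gives $\sum_{k\in A}\hat b_k\ge1$ and $\sum_{k\in C}a_k\ge1$. Each summand is below one, so $|A|,|C|\ge2$. By (A.2), $d>4$.

**Step 2:** *Reversal at $R=1/2$ requires $d\ge6$.*

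Absolute continuity gives $\phi_R(\mathbf1-\omega)=1-\phi_{1-R}(\omega)$. Replacing the prior by the law of $\mathbf1-\omega$ therefore turns a reversal at $1-R$ into a reversal at $R$, with the complementary probability of a like. At $R=1/2$, we may thus assume $\tau=\pi\ge1/2$.

If $A$ and $A'$ in the support of $\nu^+$ were disjoint, then $\phi_R(A')\le1-\phi_R(A)<1/2$, a contradiction. Hence $\sum_{k\in A}a_k\ge1$, and so $2\le\sum_{k\in A}(a_k+\hat b_k)<|A|$. Now $|A|\ge3$, and (A.2) gives $d>5$.

**Step 3:** *Reversal is possible in all remaining cases.*

For $d=5$ and $R<1/2$, take the six types $(e_i+e_j)/2$ with $i\in S_1$ and $j\in S_2$, in equal shares. Each specialist of Example 1 has like rate $1$, and each generalist has like rate $5/6$. Let $\nu^+$ and $\nu^-$ be the conditional distributions of specialists and generalists in that example.

For $d=6$ and $R=1/2$, use the types $(e_i+e_j+e_6)/3$ and add attribute 6 to all these variants. The like rates are again $1$ and $5/6$. Move a small mass of $\nu^+$ to $\{1,\dots,5\}$, which everyone likes. Then $a\ll b$ holds in all six coordinates.

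For larger $d$, add attributes that have zero weight, are absent under $\nu^+$, and are present under $\nu^-$. In each case $R$ is regular, so Lemmas A.2 and A.1 yield a reversal in a decision environment. Complementation, as in Step 2, covers $R>1/2$. ∎

#### A.2.2 Two Constructions

The *core* consists of six attributes $y_1,\dots,y_6$. There are four *core variants*, in two classes:
$$\mathcal A:\ \{y_1,y_2,y_5\},\ \{y_3,y_4,y_5\};\qquad\mathcal B:\ \{y_1,y_3,y_5\},\ \{y_2,y_4,y_5\}.$$
With equal probabilities within classes, the two classes have the same mean. The first construction shapes the difference between their like rates as a sum of Haar functions.

**Lemma A.3.** *Divide $I=(\rho,1]$, where $0\le\rho<1$, into $2^N$ equal left-open cells, with $N\ge1$. Let $J$ be a cell and $s=1/(2^{N+1}-2)$. There is a finitely supported population, weighting only the core, whose like rates are constant on each class and satisfy*
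$$\phi_R(\mathcal A)-\phi_R(\mathcal B)=s\,\big(1_I(R)-2^N1_J(R)\big)\quad\text{for all }R.$$
*Its payoffs from core variants are cell endpoints. The same holds with the classes exchanged.*

The difference thus equals $s$ on $I\setminus J$ and $-1/2$ on $J$.

*Proof.* For an interval $(l,r]$, take two equally likely types with weight $l$ on $y_5$ and $1-r$ on $y_6$. One divides the remaining weight equally between $y_1,y_2$, the other between $y_3,y_4$. Each variant in $\mathcal A$ pays $l$ to one type and $r$ to the other. Each variant in $\mathcal B$ pays $(l+r)/2$ to both. The difference in like rates is therefore $-1/2$ on the lower half of the interval, $1/2$ on the upper half, and zero elsewhere. Using the pairs $y_1,y_3$ and $y_2,y_4$ reverses the sign.

Let $I=J_0\supset\dots\supset J_N=J$ be successive halves. For $j<N$, take the pair of types for $J_j$ whose difference is $\frac12(1_{J_j}-2\cdot1_{J_{j+1}})$, and give it share $2^j/(2^N-1)$. The sum telescopes to the stated expression. ∎

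The second construction turns a small advantage of class $\mathcal A$ into bad news about every attribute. Let $\chi(n)$ be the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$. Alon and Vu (1997) prove that
$$\chi(n)=n^{(1/2+o(1))n}.\tag{A.3}$$
Let $d=n+6$, write $\omega=(y,x)$ with $y$ the core part, and put $\theta=1/(n+2)$.

**Lemma A.4.** *Suppose $0<t\le1$ and $t\chi(n)>2(n+1)$. There are a degenerate prior and a probability vector $v\in\mathbb R^n$ such that $\operatorname{Cov}(\omega,\psi)\ll0$ for every function*
$$\psi(y,x)=\theta f(y)+(1-\theta)\,v\cdot x$$
*in which $f$ takes values in $[0,1]$, is constant on each class, and satisfies $f(\mathbf0)=0$, $f(\mathbf1)=1$ and $f(\mathcal A)-f(\mathcal B)=t$. Under this prior, $y$ is a core variant, $\mathbf0$ or $\mathbf1$.*

*Proof.* **Step 1:** *There are affinely independent $x_0,\dots,x_n\in\{0,1\}^n$ and a probability vector $v$ with $v\cdot x_j=\ell$ for $j<n$ and $v\cdot x_n=\ell+\gamma$, where $0<\gamma\le1/\chi(n)$ and $1/n\le\ell\le1-1/n$.*

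Take a matrix attaining $\chi(n)$, and let $u$ be a column of its inverse containing an extremal entry. Set $x_0=\mathbf0$, and label the rows $x_1,\dots,x_n$ so that $u\cdot x_j=0$ for $j<n$ and $u\cdot x_n=1$. Whenever $u_k<0$, exchange zeros and ones in coordinate $k$ of all these points. This preserves affine independence. The required equalities then hold for $v_k=|u_k|/\|u\|_1$ and $\gamma=1/\|u\|_1\le1/\chi(n)<1$.

Choose $k$ with $v_k\ge1/n$. If coordinate $k$ were constant on $x_0,\dots,x_{n-1}$, the hyperplane they span would have normal $e_k$, forcing $v=e_k$ and $\gamma=1$. The coordinate therefore takes both values, and $v_k\le\ell\le1-v_k$.

**Step 2:** *Some prior gives $\operatorname{Cov}(x,\psi)\ll0$ and $\operatorname{Cov}(y,\psi)=0$ for all admissible $f$.*

Let $\bar x$ be the average of $x_0,\dots,x_{n-1}$. Define the number $\beta$ and the vector $z$ by
$$\beta=\tfrac14\theta t\gamma-\tfrac12(1-\theta)\gamma^2,\qquad\tfrac14\theta t\,z=\tfrac12(1-\theta)\gamma\,(x_n-\bar x)+\beta\mathbf1.$$
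Then $v\cdot z=\gamma$, and $\beta>0$ because $t>2(n+1)\gamma$. The point $\bar x+\kappa z$ has barycentric coordinate $\kappa$ on $x_n$, and its other coordinates tend to $1/n$ as $\kappa\to0$. For small $\kappa>0$, these coordinates form a distribution.

Draw a class with equal probabilities, and draw $y$ uniformly from it. Conditional on the class, draw $x$ independently of $y$. In class $\mathcal A$, use the uniform distribution on $x_0,\dots,x_{n-1}$. In class $\mathcal B$, use the distribution just constructed. Under this prior,
$$\psi=\text{constant}+\theta t\,1_{\mathcal A}+(1-\theta)\gamma\,1_{\{x=x_n\}}.$$
The mean of $y$ given the class and $x$ is constant, so $\operatorname{Cov}(y,\psi)=0$. Moreover,
$$\operatorname{Cov}(x,\psi)=-\tfrac14\theta t\kappa z+\tfrac12(1-\theta)\gamma\kappa\,(x_n-\bar x-\tfrac12\kappa z)=-\kappa\beta\mathbf1+O(\kappa^2),$$
independently of $f$. This vector is strictly negative for small $\kappa$.

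**Step 3:** *A perturbation makes all covariances negative.*

Let $p=E\psi$ under the prior of Step 2. By Step 1, both $p$ and $1-p$ are at least $(1-\theta)(1/n-\kappa\gamma/2)$. Since $(1-\theta)/n>\theta$, we can fix a small $\kappa$ and an $h>0$ such that $\theta+h\le p\le1-\theta-h$ for all admissible $f$.

Scale the prior by $1-2\eta$ and put mass $\eta$ on each of $(\mathbf1,\mathbf0)$ and $(\mathbf0,\mathbf1)$, where $\psi$ equals $\theta$ and $1-\theta$. A core attribute with previous mean $\mu_k$ now has covariance
$$\eta\big[(\theta-p)(1-\mu_k)-(1-\theta-p)\mu_k\big]+O(\eta^2)\le-\eta h+O(\eta^2).$$
The other covariances change by $O(\eta)$. These estimates are uniform in $f$, so one small $\eta$ works for all $f$. ∎

#### A.2.3 Proof of Proposition 2

Put $H=d^{\,d/2+1}$.

**Step 1:** *If $\operatorname{Cov}(\omega,\psi)\ll0$, then $m-\psi$ takes two values more than $1/H$ apart.*

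Let $A$ and $B$ range over the supports of $\nu^+$ and $\nu^-$ from Lemma A.2, and define
$$P=\{v\ge0:v\cdot(B-A)\le1\text{ for all }A,B\}.$$
This polyhedron is bounded, since $v\cdot(b-a)\le1$ on $P$ and $a\ll b$. Each vertex solves a nonsingular $d\times d$ system with coefficients and right-hand side in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, its coordinates are at most $d^{\,d/2}$. Hence $\sum_kv_k\le H$ on $P$.

Let $g=\max_{A,B}\bar w\cdot(B-A)\ge\bar w\cdot(b-a)>0$. Then $\bar w/g\in P$, so $g\ge1/H$. A maximizing pair has $m(B)-m(A)\ge1/H$ and $\psi(A)>\psi(B)$, which proves the claim.

**Step 2:** *Part (i) holds.*

If the open set $\mathcal R$ of reversed standards is nonempty, Step 1 applies to $\psi=\int_{\mathcal R}\phi_R\,dR$. Since $0\le m-\psi\le1-|\mathcal R|$, the non-reversed standards have measure above $1/H$.

Next, let $k=\lceil H\rceil$. If all of $1/k,\dots,(k-1)/k$ were reversed, Step 1 would apply to $\psi=\frac1k\sum_{j=1}^{k-1}\phi_{j/k}$. But $0\le m-\psi\le1/k\le1/H$. Thus $K(d)\le k-1<H$.

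**Step 3:** *Part (ii) holds.*

Let $n=d-6$ be large, and let $N$ be maximal with $2^N\le\chi(n)/(4(n+1))$. By (A.3), $2^N=d^{(1/2+o(1))d}$. Since $s>2^{-N-1}$, Lemma A.4 applies with $t=s$. Take its prior and its vector $v$.

Give share $\theta$ to the population of Lemma A.3. Give share $(1-\theta)v_k$ to the type that cares only about the $k$th non-core attribute. For $R\in(0,1)$, the like rate is $\theta f(y)+(1-\theta)v\cdot x$, where $f$ is the like rate of the core population. Hence every $R\in I\setminus J$ that is not a cell endpoint is regular and satisfies $c(R)\ll0$. By Lemma A.1, each such standard is reversed after smoothing, for all sufficiently small $\varepsilon$.

Taking $\rho=0$ and applying Fatou's lemma gives $\lambda(d)\le2^{-N}$. Now take any set of fewer than $2^N$ standards. Choose $\rho$ below all of them, avoiding the finitely many values at which one is a cell endpoint. Let $J$ be a cell containing none of them. For small $\varepsilon$, all are reversed, so $K(d)\ge2^N$. Together with part (i), this proves (ii). ∎

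### A.3 Value of Rating Systems

#### A.3.1 Proof of Proposition 3

**Step 1:** *The bound holds.*

Let $\sigma^2=\operatorname{Var}(m)$ and $h(R)=\bar w\cdot c(R)=\operatorname{Cov}(m,\phi_R)$. At reversed standards, $h=-V<0$. At all others, $h\le V\le V^+$. Equation (1) therefore gives $\sigma^2\le V^+$.

For any payoff $u\in[0,1]$, the number $u-1_{\{u\ge R\}}$ lies in $[R-1,R]$. Averaging over types, the same is true of $m-\phi_R$, whose standard deviation is thus at most $1/2$. At a reversed standard, the Cauchy–Schwarz inequality yields
$$\sigma^2+V(R)=\operatorname{Cov}(m,m-\phi_R)\le\sigma/2.$$
The function $\sigma/2-\sigma^2$ increases up to its maximum of $1/16$ at $\sigma=1/4$. The bound follows.

**Step 2:** *The bound is sharp.*

Divide $d=n^2$ attributes into $n$ groups of size $n$. Take $n$ equally common types, each weighting one group uniformly. A generalist lacks exactly one attribute in each group. A specialist has exactly $j\le n-2$ complete groups and nothing else. Give each class probability $1/2$, uniformly within the class, and smooth with $\varepsilon<1/(2n)$.

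The environment is invariant under permutations of the groups and within groups. Hence like rates are constant on each class and $c(R)=h(R)\mathbf1$. In particular, $V=|h|$, and $R$ is reversed exactly when $h(R)<0$. Let $\Delta(R)$ be the generalists' like rate minus the specialists'. Uniformly in $R$,
$$h(R)=\frac{n-1-j}{4n}\,\Delta(R)+O(\varepsilon).$$
By (A.1), specialists have like rate at least $j/n-\varepsilon$ if $R\le1-\varepsilon$, and generalists have like rate at most $\varepsilon$ otherwise. Thus $\Delta\le1-j/n+\varepsilon$ everywhere. At any fixed $R\in(1-1/n,1)$, $\Delta(R)\to-j/n$ as $\varepsilon\to0$.

Put $\delta=2\sqrt x\le1/2$. Let $n\to\infty$ and $j/n\to1-\delta$, with $\varepsilon\to0$ sufficiently fast. Then
$$\limsup V^+\le\delta^2/4=x,\qquad\liminf V^-\ge\delta(1-\delta)/4=\tfrac12\sqrt x-x.$$
The bound of Step 1 is continuous and strictly increasing on $[0,1/16]$, so both sequences converge to these values. ∎

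#### A.3.2 Proof of Proposition 4(i)

Use the prior of Example 1. If $d>5$, add attributes that have zero weight and are present exactly in generalists. Let $\xi$ be uniform on $[0,1/4]$. A share $\theta$ of consumers has type $(1-\xi)w^1+\xi w^2$, and the rest have type $(1-\xi)w^2+\xi w^1$. Every $R\in[0,1]$ is then regular.

**Step 1:** *The vector $c(R)$ traces a triangle.*

Specialists pay $\xi$ or $1-\xi$, and generalists pay between $1/2$ and $2/3$. As $R$ rises, the like rates of $S_1$, $S_2$ and the generalists therefore move along the segments
$$(1,1,1)\to(\theta,1-\theta,1)\to(\theta,1-\theta,0)\to(0,0,0).$$
Accordingly, $c(R)$ moves along the segments $0\to c_L\to c_H\to0$, where
$$c_L=-\tfrac{1-\theta}{5}(S_1-\mu)-\tfrac{3\theta}{10}(S_2-\mu),\qquad c_H=\tfrac{\theta}{5}(S_1-\mu)+\tfrac{3(1-\theta)}{10}(S_2-\mu).$$
At $\theta=1/2$, $c_H=-c_L=(a-b)/8$. Hence $c_H\ll0\ll c_L$ for $\theta$ near $1/2$.

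**Step 2:** *For $\theta$ slightly below $1/2$, value is maximal only at $c_H$.*

Value is the seminorm $\|c\|=\int|w\cdot c|\,dF$, and
$$\|c_H\|-\|c_L\|=-\bar w\cdot(c_H+c_L)=(1-2\theta)\Big[\tfrac3{10}\,\bar w\cdot(\mu-S_2)-\tfrac15\,\bar w\cdot(\mu-S_1)\Big].$$
At $\theta=1/2$, we have $\bar w\cdot S_1=\bar w\cdot S_2=1/2$ and $\bar w\cdot\mu=13/24$, so the bracket equals $1/240$. Thus $\|c_H\|>\|c_L\|$ for $\theta$ slightly below $1/2$. By convexity, $c_H$ is the unique maximizer on the triangle.

**Step 3:** *The conclusion survives smoothing.*

Fix such a $\theta$. By Lemma A.1, $c^\varepsilon$ and $V^\varepsilon$ converge uniformly. As $V$ vanishes at both endpoints, $V^\varepsilon$ has an interior maximizer for small $\varepsilon$. Any choice of maximizers $R_\varepsilon$ satisfies $\|c(R_\varepsilon)\|\to\|c_H\|$. Compactness and Step 2 give $c^\varepsilon(R_\varepsilon)\to c_H\ll0$. Hence all maximizers are reversed for small $\varepsilon$. ∎

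#### A.3.3 Proof of Proposition 4(ii)

Use attributes $1,\dots,5$ from Example 1, core attributes $y_1,\dots,y_5$, and a set $Z$ of $d-10\ge1$ further attributes. Attribute 1 doubles as $y_6$. The four *main variants* are the core variants, with all of $Z$ added in class $\mathcal B$. Start from the uniform prior on them, with mean $\mu^0$.

**Step 1:** *The population.*

Take $I=(0,1]$, $N\ge3$ and a cell $J\subset(3/4,7/8]$, with midpoint $R^*$. Give a small share $\theta$ to the population of Lemma A.3 with the classes exchanged. Give share $\theta s$ to a type $e_z$ with $z\in Z$. Divide the rest among $e_{y_5}$, $w^1$ and $w^2$ in proportions $1:2:2$.

Like rates are constant on each class. The difference $\Delta(R)=\phi_R(\mathcal B)-\phi_R(\mathcal A)$ equals $2\theta s$ on $I\setminus J$, equals $\theta(s-\frac12)$ on $J$, and vanishes outside $I$.

Now replace each type $w$ by $(1-\zeta)w+\zeta(Ue_{y_5}+(1-U)e_1)$, where $U$ is independent and uniform on $[0,1]$. A payoff $u$ from a main variant becomes $(1-\zeta)u+\zeta U$ and has no atoms. The new $\Delta(R)$ is the average of the old values at $(R-\zeta U)/(1-\zeta)$. Put $T=[0.7,0.9]$. For sufficiently small $\zeta\le0.01$,
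$$\Delta\le2\theta s\ \text{ everywhere},\qquad\Delta\ge0\ \text{ outside }T,\qquad\Delta(R^*)=\theta(s-\tfrac12).\tag{A.4}$$
At this point, $c_k=\Delta/4$ for $k\in Z$, and $c_k=0$ otherwise.

**Step 2:** *A perturbation makes $c_k<0$ throughout $T$ for all $k\notin Z$.*

Scale the prior by $1-41\eta$. Put mass $21\eta$ on the specialists and $20\eta$ on the generalists of Example 1, with the conditional distributions given there. These variants have no attributes beyond $1,\dots,5$, so extend $a$ and $b$ by zeros.

For $R\in[0.69,0.91]$, the like rates of main variants, specialists and generalists are within $2\theta$ of $1/5$, $2/5$ and $0$, respectively. Hence, for $k\notin Z$ and $R\in T$,
$$c_k(R)=\frac\eta5\big[21a_k-20b_k-\mu^0_k+O(\theta)\big]+O(\eta^2),$$
with absolute implied constants. The number $21a_k-20b_k-\mu_k^0$ equals $-8/5$ for attributes 1 and 2, $-11/15$ for attributes 3 to 5, $-1/2$ for $y_1,\dots,y_4$, and $-1$ for $y_5$. Fix $\theta$ small, independently of $N$. Then $c_k<0$ on $T$ for small $\eta$.

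Under smoothing, the like rates of main variants converge uniformly, since their payoffs have no atoms. By (A.1), those of specialists and generalists remain within $3\theta$ of the stated values on $T$. The same estimate therefore holds once $\varepsilon$ is sufficiently small given $\eta$.

**Step 3:** *The ratio is unbounded.*

Let $\eta\to0$, choosing $\varepsilon\to0$ as in Step 2. Uniformly in $R$, $c_k\to\Delta/4$ on $Z$ and $c_k\to0$ elsewhere. Thus $V$ converges uniformly to $(1-\zeta)\theta s\,|\Delta|/4$.

By Step 2 and (A.4), $R^*$ is eventually reversed. A non-reversed standard either lies outside $T$ or has $c_k\ge0$ for some $k\in Z$. In both cases, (A.4) gives $|\Delta|\le2\theta s+o(1)$. Consequently,
$$\liminf\frac{V^-}{V^+}\ge\frac{1/2-s}{2s}.$$
The right-hand side tends to infinity with $N$, while $d$ stays fixed. ∎

### A.4 Sales Maximization

**Proof of Proposition 5.** The limits $c(0+)=q(\mathbf0)\mu$ and $c(1-)=q(\mathbf1)(\mathbf1-\mu)$ are strictly positive. Hence all types obey standards near either endpoint.

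(i) By full support, $\pi$ is strictly decreasing. On the open set of reversed standards, $D=1-\pi$ is therefore continuous and strictly increasing. No reversed standard can then be a maximizer of sales or a limit point of a maximizing sequence. Every such limit point is non-reversed or an endpoint, and the claim follows from the continuity of $V$.

(ii) In the lenient limit, sales equal $1-q(\mathbf0)$ and type $w$ gains $q(\mathbf0)\,w\cdot\mu$. If a reversed standard sells at least as much, then $\pi\le q(\mathbf0)$. Since $E[\omega\mid\text{like}]\gg0$, type $w$ gains
$$\pi\,w\cdot(\mu-E[\omega\mid\text{like}])<q(\mathbf0)\,w\cdot\mu$$
under that standard. ∎

### A.5 Further Results

**Proof of Proposition 6.** Lemma 1 applies with like rate $\phi_G=\int\phi_R\,dG(R)$. If $G$ is uniform, then $\phi_G=m$. Type $\bar w$ obeys because $\operatorname{Var}(m)\ge0$.

Suppose $G$ is not uniform. For all but countably many $\rho$, no cell endpoint in Lemma A.3 is an atom of $G$, whatever $N$. If the cells had equal mass for all such $\rho$ and all $N$, then $G$ would be a multiple of Lebesgue measure on each $(\rho,1]$, and hence uniform. We can therefore choose such a $\rho$, an $N$ and a cell $J$ with
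$$t=s\,\big(G(I)-2^NG(J)\big)>0.$$
By (A.3), Lemma A.4 applies to this $t$ for all large $n$. Form the population as in Step 3 of the proof of Proposition 2, and let $f$ be the core population's like rate averaged over $G$. The lemma gives $\operatorname{Cov}(\omega,\phi_G)\ll0$. Since $G$-almost every standard is regular, the inequality survives smoothing by dominated convergence. ∎

**Proof of Proposition 7.** (i) Under independence, the other attributes have the same distribution given $\omega_k=0$ and $\omega_k=1$. Monotonicity of $\phi_R$ then gives $c_k(R)\ge0$ for every $k$.

(ii) If $F$ is exchangeable, $\phi_R$ is a nondecreasing function of $|\omega|=d\,m(\omega)$. If $F$ is Dirichlet with parameter sum $\alpha$, then for $\omega\notin\{\mathbf0,\mathbf1\}$ the payoff has a beta distribution with parameters $\alpha m(\omega)$ and $\alpha(1-m(\omega))$. This distribution increases with $m(\omega)$ in the likelihood ratio order. In both cases, $\phi_R$ is a nondecreasing function of $m$, so $\bar w\cdot c(R)=\operatorname{Cov}(m,\phi_R)\ge0$. ∎
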